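# Singular Linear-Quadratic Control under Fast Sampling: Regular Solutions and the Possible Orders of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how the existence of impulse-free solutions of a singular linear-quadratic problem shows up when the control is held constant on intervals of length $h$. For stabilizable and observable data, the sampled optimal cost converges with an exact rational order $\nu$, unless it is constant for small $h$. In the absence of imaginary invariant zeros, $\nu\ge2$ if the constrained generalized continuous algebraic Riccati equation is solvable, and $\nu\le 1$ if it is not. Outside an explicit marginal case, the finite orders that occur are exactly the rationals in $(0,1]\cup[2,3]\cup[4,5]\cup\cdots$, and a hierarchy of feedback conditions determines the interval. In particular, inputs that are not weighted in the cost can produce convergence of arbitrarily high order.

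## I. Introduction

This paper concerns the infinite-horizon linear-quadratic (LQ) problem with a possibly singular input weight $R$. Its optimal controls are in general distributions [1], [2]. Ferrante and Ntogramatzidis [3] proved that, when the cost can be made finite, impulses can be avoided from every initial state exactly when the constrained generalized continuous algebraic Riccati equation has a symmetric solution. They described the geometry of its solutions in [4]. In discrete time there is no such alternative, since finite cost already guarantees solvability of the corresponding equation [5].

A zero-order hold of period $h$ turns the first kind of problem into the second. What becomes of the distinction drawn in [3]? We show that it survives in the speed at which the sampled cost converges.

For $R>0$, convergence and second-order expansions in $h$ are classical under the usual nondegeneracy assumptions [6], [7], [8]. Bourdin and Trélat [9] give a unified convergence theory, with $R>0$ and, on the infinite horizon, a positive definite state weight. For singular problems with a stability requirement, Trentelman and Stoorvogel [10] proved convergence of the optimal $H_2$ performance. Sampled-data tracking limitations are studied in [11], and [12] measures singularity in a different way, by the growth of minimizing sequences. To our knowledge, the orders of convergence in the singular case have been neither classified nor related to the equation in [3]. We do both for stabilizable and observable data, under the spectral hypotheses stated in Section II, and we show that these hypotheses cannot be dropped from the classification.

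**Notation.** The Moore–Penrose inverse of $M$ is $M^\dagger$. We write $|\cdot|$ for Euclidean and matrix norms, and $\|\cdot\|$ for the norm of $L^2(0,\infty)$. The period $h>0$ is always sufficiently small. The relation $f\lesssim g$ means $f\le cg$ with $c$ independent of $h$, and $f\asymp g$ means $f\lesssim g\lesssim f$. A matrix $M$ is *semistable* if $e^{tM}$ converges as $t\to\infty$.

### A. Preliminaries

Let $\Sigma=(A,B,\Pi)$, where $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$ and

$$\Pi=\begin{bmatrix}Q&S\\S^\top&R\end{bmatrix}=\begin{bmatrix}C&D\end{bmatrix}^\top\begin{bmatrix}C&D\end{bmatrix}.$$

**Problem 1.** Minimize $J(x_0,u)=\|y\|^2$ subject to $\dot x=Ax+Bu$, $x(0)=x_0$, $y=Cx+Du$.

A solution is *regular* if it is smooth. An input is *sampled* if it is constant on each interval $[jh,(j+1)h)$.

**Problem 2.** Minimize $J(x_0,u)$ over sampled inputs.

We write the value of Problem 2 as $x_0^\top X_hx_0$. Neither problem constrains the endpoint.

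**Standing assumption.** The pair $(A,B)$ is stabilizable and the pair $(C,A)$ is observable.

Observability can always be arranged by factoring out the unobservable subspace, which changes neither problem. The *invariant zeros* of $\Sigma$ are the points where $P(s)=\left[\begin{smallmatrix}A-sI&B\\C&D\end{smallmatrix}\right]$ falls below its normal rank. The equation CGCARE($\Sigma$) is

$$XA+A^\top X-(S+XB)R^\dagger(S+XB)^\top+Q=0,\qquad \ker R\subseteq\ker(S+XB).$$

For symmetric $X$, put

$$\Pi_X=\begin{bmatrix}Q+A^\top X+XA&S+XB\\(S+XB)^\top&R\end{bmatrix}.$$

Let $\mathcal T(x_0)$ be the set of trajectories $\xi=(x,u)\in L^2$ with $x(0)=x_0$. Along these, $x(t)\to0$. Let $\mathcal T_h(x_0)$ be the subset with sampled input.

We recall the classical completion of squares [13]. The infimum of $J$ over $\mathcal T(x_0)$ is a quadratic form $x_0^\top X_+x_0$ with $X_+\ge0$, and the dissipation inequality gives $\Pi_{X_+}\ge0$. Write $\Pi_{X_+}=H^\top H$ with $H=[\,K\ \ L\,]$ of full row rank, so that $L^\top L=R$. With $z=H\xi$, every trajectory satisfies

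$$\int_0^T|y|^2dt=x_0^\top X_+x_0-x(T)^\top X_+x(T)+\int_0^T|z|^2dt.\tag{1}$$

In particular,

$$\inf_{\mathcal T(x_0)}\|z\|=0\quad\text{for every }x_0.\tag{2}$$

## II. Main results

**Theorem 1.** *Under the standing assumption, either $X_h=X_+$ for all small $h$, in which case we set $\nu=\infty$, or*

$$X_h=X_++h^\nu E+o(h^\nu)$$

*with a rational $\nu>0$ and a nonzero $E\ge0$. If $\Sigma$ has no invariant zeros on the imaginary axis, the following are equivalent:*

**(A)** *Problem 1 has a regular solution from every initial state;*

**(B)** *CGCARE($\Sigma$) has a symmetric solution;*

**(C)** $\nu\ge2$;

**(D)** $\nu>1$.

Condition (B) is the first in a hierarchy. Let $\mathcal A=\left[\begin{smallmatrix}A&B\\0&0\end{smallmatrix}\right]$, so that $H\mathcal A^i\xi$ is the $i$-th derivative of $z$ while the input is held constant. For $k\ge1$, define

$$\mathcal F_k=\Big\{F\in\mathbb R^{m\times n}:\ H\mathcal A^i\begin{bmatrix}I\\F\end{bmatrix}=0\ \text{ for }0\le i<k\Big\}.$$

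These are the linear equations $K+LF=0$ and $KA^{i-1}(A+BF)=0$ for $1\le i<k$.

Let $\kappa$ be the supremum of those $k$ for which some $F\in\mathcal F_k$ makes $A+BF$ semistable, with $\kappa=0$ if there are none. Since $\mathcal F_k=\mathcal F_{n+1}$ for $k>n$, either $\kappa\le n$ or $\kappa=\infty$. We call $\Sigma$ *critical* if $\kappa<\infty$ and some $F\in\mathcal F_{\kappa+1}$ places the spectrum of $A+BF$ in the closed left half-plane. In this marginal case, only imaginary eigenvalues prevent $\kappa$ from being larger.

**Theorem 2.** *Among triples satisfying the standing assumption, the following hold.*

1. *Always $\nu\ge2\kappa$. If $\Sigma$ is not critical, then $2\kappa\le\nu\le2\kappa+1$.*
2. *The finite orders of non-critical triples are exactly the rationals in*
$$(0,1]\cup[2,3]\cup[4,5]\cup\cdots .$$
*Each is attained by a non-critical triple without imaginary invariant zeros.*
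3. *If critical triples and imaginary zeros are admitted, every positive rational is the order of a triple satisfying (B).*

When (B) holds, optimal controls need not be unique, because their component in $\ker R$ is free [3]. The next result shows that the term of order $h^2$ is determined by a second optimization over this freedom.

**Theorem 3.** *In addition to the standing assumption, let (B) hold and let $\Sigma$ have no imaginary invariant zeros. Suppose that $C(sI-A)^{-1}B$ is injective on $\ker R$ for some $s$. Then*

$$\lim_{h\to0}\frac{x_0^\top(X_h-X_+)x_0}{h^2}=\frac1{12}\inf\Big\{\Big\|\frac{d}{dt}\big(R^{1/2}u\big)\Big\|^2:\ \xi\in\mathcal T(x_0),\ J(x_0,u)=x_0^\top X_+x_0\Big\}.$$

For $R>0$ this reduces to the known second-order term, cf. [6], [8].

**Remark 1.** The limit $X_+$ need not be the minimal positive semidefinite solution of CGCARE($\Sigma$), which gives the value of Problem 1. For $\dot x=u$, $y=u-x$, the feedback $u=x$ has zero cost, whereas $X_+=2$. Thus Problem 2 may converge to a different solution of the same equation.

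**Remark 2.** Consider $\dot x=u$, $\dot w=x$, $y=w+v$, with inputs $u,v$. In continuous time $u$ is superfluous, since $v=-w$ gives zero cost. Under sampling, minimizing over $v$ leaves the following cost on the $j$-th interval, where $x_j=x(jh)$:

$$h^3\Big[\frac{(x_j+x_{j+1})^2}{48}+\frac{(x_{j+1}-x_j)^2}{720}\Big]
=\frac{h^3}{720}\Big[\sqrt{15}(x_j+x_{j+1})+x_{j+1}-x_j\Big]^2+\frac{h^3(x_j^2-x_{j+1}^2)}{24\sqrt{15}}.$$

Finite cost forces $x_j\to0$, and the square vanishes along a stable recursion. The optimal cost is therefore exactly $h^3x(0)^2/(24\sqrt{15})$, and $\nu=3$.

## III. Ancillary results and proofs of the main results

Put $E_h=X_h-X_+$, $A_F=A+BF$ and $\Phi_h=\int_0^he^{tA}dt$. Along a sampled trajectory, write $\xi_j=(x_j,u_j)=\xi(jh)$. Then $\xi(jh+t)=e^{t\mathcal A}\xi_j$ for $0\le t<h$, and

$$x_{j+1}=x_j+\Phi_h(Ax_j+Bu_j).$$

We shall use a standard consequence of Lyapunov's theorem: if $M$ is Hurwitz and $M_h=I+hM+O(h^2)$, then $|M_h^j|\lesssim e^{-cjh}$ for some $c>0$.

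Our main tool is the seminorm

$$|\xi|_h^2=|O_h\xi|^2=\sum_{k=0}^nh^{2k}|H\mathcal A^k\xi|^2,\qquad O_h=\operatorname{col}(H,hH\mathcal A,\dots,h^nH\mathcal A^n).$$

**Lemma 1.** *Uniformly in $\xi\in\mathbb R^{n+m}$ and $|t|\le nh$,*

$$|h\mathcal A\xi|_h\lesssim|\xi|_h,\qquad|e^{t\mathcal A}\xi|_h\asymp|\xi|_h,\qquad\int_0^h|He^{s\mathcal A}\xi|^2ds\asymp h|\xi|_h^2 .$$

*Proof:* The polynomial $\pi_h(s)=s\det(sI-hA)$ annihilates $h\mathcal A$ and tends to $s^{n+1}$. Hence $O_hh\mathcal A=\Lambda_hO_h$, where the block companion matrix $\Lambda_h$ of $\pi_h$ tends to the block shift $\Lambda_0$. Consequently $O_he^{\tau h\mathcal A}=e^{\tau\Lambda_h}O_h$, which gives the first two claims. The integral equals $h(O_h\xi)^\top\Gamma_hO_h\xi$, where $\Gamma_h$ is the Gramian on $[0,1]$ of the first block row of $e^{\tau\Lambda_h}$. We have $\Gamma_h\to\Gamma_0$, and

$$\beta^\top\Gamma_0\beta=\int_0^1\Big|\sum_{k=0}^n\beta_k\frac{\tau^k}{k!}\Big|^2d\tau\tag{3}$$

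is positive definite. ∎

The following lemma explains why the limit is $X_+$.

**Lemma 2.** *The value of Problem 2 is the infimum of $J$ over $\mathcal T_h(x_0)$. Hence*

$$x_0^\top E_hx_0=\inf_{\mathcal T_h(x_0)}\|z\|^2.\tag{4}$$

*Proof:* Fix $F$ with $A_F$ Hurwitz, and fix $h$ so small that $M_h=I+\Phi_hA_F$ is Schur stable. Then $V(x_0)=\inf_{\mathcal T_h(x_0)}J$ is a finite nonnegative quadratic form.

The cost of one interval is a nonnegative quadratic form in $\xi_j$. It vanishes exactly when $Cx_j+Du_j=0$ and $CA^k(Ax_j+Bu_j)=0$ for all $k$. By observability, its kernel is $\mathcal N=\ker P(0)$.

Let $(x_0,u_0)\in\mathcal N$ and $0<\theta<1$. Apply $u_j=\theta^ju_0+Fd_j$, where $d_j=x_j-\theta^jx_0$. Then

$$d_0=0,\qquad d_{j+1}=M_hd_j+(1-\theta)\theta^jx_0,$$

so $\sum|d_j|^2=O(1-\theta)$. This trajectory lies in $\mathcal T_h(x_0)$, and $\xi_j-(d_j,Fd_j)\in\mathcal N$. Its cost is thus $O(1-\theta)$, and $V(x_0)=0$.

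Now take any $x_0$ and any sampled input of finite cost. Then $\operatorname{dist}(\xi_j,\mathcal N)\to0$, and therefore $V(x_j)\to0$. Since $V(x_0)\le J(x_0,u)+V(x_j)$, the first claim follows. Identity (1) gives (4). ∎

We can now replace the sampled problem, up to constant factors, by a continuous-time LQ problem whose weights are polynomial in $h$. The proof adapts the idea of local quasi-interpolation from spline theory [14], so as to preserve both the dynamics and the initial state.

**Proposition 1.** *Uniformly in $x_0$,*

$$x_0^\top E_hx_0\asymp\inf_{\xi\in\mathcal T(x_0)}\int_0^\infty|\xi(t)|_h^2\,dt.\tag{5}$$

*Proof:* By Lemma 1, every sampled trajectory satisfies

$$\|z\|^2\asymp h\sum_j|\xi_j|_h^2\asymp\int_0^\infty|\xi|_h^2\,dt.\tag{6}$$

Together with (4), this proves $\gtrsim$. For the converse, we construct a sampled trajectory from a given $\xi\in\mathcal T(x_0)$.

The entries of $\tau\mapsto e^{-\tau h\mathcal A}$ solve $\pi_h(-d/d\tau)f=0$. As $h\to0$, the canonical basis of solutions of this equation converges in $C^1[0,n]$ to $\{\tau^k/k!\}_{k\le n}$. Thus there are solutions $\ell_0,\dots,\ell_n$, bounded in $C^1[0,n]$ uniformly in $h$, with $\ell_i(k)=\delta_{ik}$ for $0\le k\le n$. They satisfy

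$$e^{-\tau h\mathcal A}=\sum_{i=0}^n\ell_i(\tau)e^{-ih\mathcal A}.$$

Set $\ell_i=0$ for all other $i$. For $l\ge0$, define

$$\varphi_l(t)=\ell_{l-j}(t/h-j),\qquad t\in[jh,(j+1)h],\quad j\ge0.$$

The two definitions at each grid point agree, and $\varphi_l(jh)=\delta_{lj}$. So $\varphi_l$ is Lipschitz, with $|\varphi_l|+h|\dot\varphi_l|\lesssim1$. It is supported in $I_l=[(l-n)h,(l+1)h]\cap[0,\infty)$, and $\sum_l\varphi_l(t)e^{-lh\mathcal A}=e^{-t\mathcal A}$. Put

$$\Theta_l(t)=\sum_{i=0}^l\varphi_i(t)e^{(l-i)h\mathcal A},\qquad\bar\xi_l=-\int_0^\infty(\dot\Theta_l+\mathcal A\Theta_l)\,\xi\,dt.$$

To the right of $I_l$ we have $\Theta_l=0$, and to its left $\Theta_l(t)=e^{(lh-t)\mathcal A}$. The integrand therefore vanishes outside $I_l$. On $I_l$, only terms with $0\le l-i\le n$ occur. Lemma 1 and the Cauchy–Schwarz inequality give

$$h|\bar\xi_l|_h^2\lesssim\int_{I_l}|\xi|_h^2\,dt.\tag{7}$$

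The same estimate holds for the Euclidean norm, so $(\bar\xi_l)$ is square summable.

With $\Theta_{-1}=0$ and $\bar\xi_{-1}=0$, we have $\Theta_l-e^{h\mathcal A}\Theta_{l-1}=\varphi_lI$. The state component of $\bar\xi_l-e^{h\mathcal A}\bar\xi_{l-1}$ is consequently

$$-\int_0^\infty(\dot\varphi_lx+\varphi_l\dot x)\,dt=\delta_{l0}\,x_0 .$$

Hence the $\bar\xi_l$ are the samples of a trajectory in $\mathcal T_h(x_0)$. Almost every $t$ lies in at most $n+1$ of the intervals $I_l$. Summing (7) and using (4) and (6) proves $\lesssim$. ∎

The first assertion of Theorem 1 follows.

**Proposition 2.** *The matrix $E_h$ tends to zero and has a convergent Puiseux expansion at $h=0$.*

*Proof:* For fixed $\xi\in\mathcal T(x_0)$, the integral in (5) tends to $\|z\|^2$. Thus (2) gives $E_h\to0$.

Let $c_h(x,u)$ be the cost of one interval and let $x^+=x+\Phi_h(Ax+Bu)$. Then $X_h$ is the smallest $X\ge0$ such that

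$$\forall x\ \exists u:\quad c_h(x,u)+(x^+)^\top Xx^+\le x^\top Xx .$$

Indeed, $X_h$ has this property by Bellman's equation, since a nonnegative quadratic function of $u$ attains its infimum. For any other such $X$, iteration produces an input of cost at most $x^\top Xx$.

This characterization is a first-order formula whose coefficients are entire functions of $h$. The entries of $X_h$ are therefore definable in the real field with restricted analytic functions. Every function of one variable definable in this structure has a convergent Puiseux expansion to the right of $0$ [15]. ∎

Since $E_h\ge0$ by (4), the leading coefficient of a nonzero expansion is positive semidefinite.

### A. Feedback conditions

Suppose that $F\in\mathcal F_k$, and let $U_k=\{u:H\mathcal A^i(0,u)=0\text{ for }i<k\}$. Then

$$\mathcal F_k=\{F+N:\operatorname{im}N\subseteq U_k\}.$$

We call the uncontrollable eigenvalues of $(A_F,B|_{U_k})$ the *fixed modes* of $\mathcal F_k$. All the other eigenvalues can be assigned within $\mathcal F_k$.

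If $\lambda$ is a fixed mode, there is $\eta\ne0$ with $\eta^*A_F=\lambda\eta^*$ and $\eta^*BU_k=0$. The row $\eta^*[\,A-\lambda I\ \ B\,]$ then vanishes on $\{(x,Fx+v):v\in U_k\}$, which is the common kernel of the $H\mathcal A^i$, $i<k$. Hence, for suitable vectors $\mu_i$,

$$\eta^*[\,A-\lambda I\ \ B\,]=\sum_{i<k}\mu_i^*H\mathcal A^i.\tag{8}$$

**Proposition 3.**

1. *If $k\ge1$, $F\in\mathcal F_k$ and $A_F$ is semistable, then $\nu\ge2k$.*
2. *If $0\le k\le n$ and $\mathcal F_{k+1}=\emptyset$, then $\nu\le2k+1$.*
3. *If $0\le k\le n$ and $\mathcal F_{k+1}\neq\emptyset$ has a fixed mode with positive real part, then $\nu\le2k$.*

*Proof:* 1) Apply $u_j=Fx_j$ and put $r_j=A_Fx_j$. Then $r_{j+1}=(I+A_F\Phi_h)r_j$. This recursion evolves in $\operatorname{im}A_F$, where $A_F$ is Hurwitz by semistability. Hence $|r_j|\lesssim e^{-cjh}|x_0|$. The vector $H\mathcal A^i\xi_j$ vanishes for $i<k$ and equals $KA^{i-1}r_j$ for $i\ge1$. By (6), $\|z\|^2\lesssim h^{2k}|x_0|^2$. Finally, (1) and $X_+\ge0$ give $J\le x_0^\top X_+x_0+\|z\|^2$.

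2) There is an $x_0$ for which the linear equations $H\mathcal A^i(x_0,u)=0$, $i\le k$, have no solution $u$. Their least-squares residual is positive. By Lemma 1, uniformly over all sampled inputs,

$$\int_0^h|z|^2dt\gtrsim h^{2k+1}.\tag{9}$$

The claim follows from (4).

3) By (8), along every $\xi\in\mathcal T(x_0)$,

$$\frac d{dt}\big(e^{-\lambda t}\eta^*x\big)=e^{-\lambda t}\sum_{i\le k}\mu_i^*H\mathcal A^i\xi .$$

Integrating over $[0,\infty)$ and using $\operatorname{Re}\lambda>0$ yields

$$|\eta^*x_0|^2\lesssim\sum_{i\le k}\|H\mathcal A^i\xi\|^2\le h^{-2k}\int_0^\infty|\xi|_h^2\,dt .$$

Choose $x_0$ with $\eta^*x_0\neq0$ and apply (5). ∎

If $\kappa<\infty$ and $\Sigma$ is not critical, then by pole placement either $\mathcal F_{\kappa+1}$ is empty or it has a fixed mode with positive real part. Proposition 3 therefore proves part 1 of Theorem 2. We next identify the first level of the hierarchy.

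**Proposition 4.** *Condition (B) holds if and only if $\mathcal F_1\ne\emptyset$. In that case $X_+$ solves CGCARE($\Sigma$). If, in addition, $\Sigma$ has no imaginary invariant zeros, some $F\in\mathcal F_1$ makes $A_F$ Hurwitz.*

*Proof:* At $X=X_+$, CGCARE($\Sigma$) reads $K^\top(I-LL^\dagger)K=0$ and $\ker L\subseteq\ker K^\top L$. This is equivalent to $\operatorname{im}K\subseteq\operatorname{im}L$, that is, to $\mathcal F_1\neq\emptyset$.

For every symmetric $X$, every real $\omega$ and every complex $\xi=(x,u)$,

$$Ax+Bu=\mathrm i\omega x\quad\Longrightarrow\quad\xi^*\Pi_X\xi=\xi^*\Pi\xi=|H\xi|^2.\tag{10}$$

Let $X$ solve CGCARE($\Sigma$). As in [4, Theorem 1], we have $\Pi_X=N^\top RN$ with $N=[\,R^\dagger(S+XB)^\top\ \ I\,]$. By (10), the function $W(s)=K(sI-A)^{-1}B+L$ satisfies $\operatorname{rank}W(\mathrm i\omega)\le\operatorname{rank}R=\operatorname{rank}L$.

On $\mathcal T(x_0)$, the Fourier transform of $z$ is $K(\mathrm i\omega I-A)^{-1}x_0+W(\mathrm i\omega)\hat u(\mathrm i\omega)$. By (2) and Plancherel's theorem, the first term belongs to $\operatorname{im}W(\mathrm i\omega)$ for almost every $\omega$. Letting $x_0$ run through a basis, we see that this image contains $\operatorname{im}K$, and hence also $\operatorname{im}L$. Thus $\operatorname{rank}[\,K\ \ L\,]\le\operatorname{rank}L$, and $\mathcal F_1\ne\emptyset$.

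It remains to locate the fixed modes of $\mathcal F_1$. None has positive real part, by Proposition 3 and $\nu>0$. Since $L$ now has full row rank, so does $P_z(s)=\left[\begin{smallmatrix}A-sI&B\\K&L\end{smallmatrix}\right]$ for all but finitely many $s$. At a fixed mode its rows are dependent, by (8). By (10), $P_z$ and $P$ have the same kernel at each point of the imaginary axis. An imaginary fixed mode would thus be an invariant zero of $\Sigma$. ∎

We can now finish the proof of Theorem 1. Stabilizability makes the cost finite from every initial state, so (A) ⇔ (B) is contained in [3, Theorem 1]. If (B) holds, Proposition 4 gives $\kappa\ge1$, and (C) follows. Clearly (C) implies (D). If (B) fails, then $\mathcal F_1=\emptyset$, and Proposition 3 gives $\nu\le1$.

The same estimates show that optimal sampled inputs can become unbounded even when Problem 1 has regular solutions, as happens in Remark 2.

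**Corollary 1.** *Let $\Sigma$ be non-critical, with $\nu$ finite and not an even integer. Then there is an $x_0$ from which every optimal sampled input satisfies $|u_0|\gtrsim h^{-(\nu-2\kappa)}\to\infty$.*

*Proof:* Since $\nu>2\kappa$, Proposition 3 and non-criticality force $\mathcal F_{\kappa+1}=\emptyset$. Choose $x_0$ as in (9). Bellman's equation, (1) and $E_h\ge0$ give

$$h^{2\kappa+1}\lesssim\int_0^h|z|^2dt=x_0^\top E_hx_0-x_1^\top E_hx_1\le2x_0^\top E_h(x_0-x_1)\lesssim h^{\nu+1}(1+|u_0|).\qquad∎$$

### B. Realization of the orders

We prove parts 2 and 3 of Theorem 2. Fix a smooth function $\chi$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. By the *cut-off at scale $\delta$* of a signal, we mean the Taylor polynomial determined by its initial data, multiplied by $\chi(t/\delta)$. For lower bounds we use the rescaled Sobolev inequality

$$\delta^{2i+1}|f^{(i)}(0)|^2\le c_b\big(\|f\|^2+\delta^{2b}\|f^{(b)}\|^2\big),\qquad0\le i<b,\quad\delta>0.\tag{11}$$

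Let $\mathscr C$ be the class of observable triples such that $P(s)$ has full row rank for $\operatorname{Re}s\ge0$, $X_+=0$, $\kappa<\infty$ and $\mathcal F_{\kappa+1}=\emptyset$. Its members are stabilizable, non-critical and free of imaginary zeros. For them we may take $H=[\,C\ \ D\,]$, so that $z=y$. Part 2 follows from part 1 and the next result.

**Proposition 5.** *The class $\mathscr C$ contains triples of order $2$ and of every rational order in $(0,1]$. If it contains a triple of order $\nu$, it contains one of order $\nu+2$.*

*Proof:* For $\dot x=-x$, $y=x+u$, we have $X_+=0$, $\kappa=1$, $\mathcal F_2=\emptyset$ and $|\xi|_h^2=(x+u)^2+h^2x^2$. This triple lies in $\mathscr C$, and (5) gives $\nu=2$.

Write a rational in $(0,1]$ as $a/b$ with integers $2\le a\le b$. Consider

$$p^{(a-1)}=u_1+q^{(b-1)},\qquad q^{(b)}=u_2,\qquad y=(p,q),$$

with state $(p,\dots,p^{(a-2)},q,\dots,q^{(b-1)})$. The output determines both the state and the input. So the system is observable and $P(s)$ is invertible for every $s$. Cut-offs at small scales show that $X_+=0$. Since $D=0$ and $C\neq0$, we have $\mathcal F_1=\emptyset$. Differentiating $y$ with the input held constant gives

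$$|\xi|_h^2=\sum_{k<a}h^{2k}|p^{(k)}|^2+h^{2a}|q^{(b)}|^2+\sum_{k\le b}h^{2k}|q^{(k)}|^2 .$$

Let $\delta=h^{a/b}\ge h$. Cutting off $p$ at scale $h$ and $q$ at scale $\delta$ makes the integral in (5) $O(\delta)$. By (11) with $i=0$, that integral is always $\gtrsim\delta q(0)^2$. Hence $\nu=a/b$.

Finally, given $\Sigma\in\mathscr C$ with output $y$, define $\Sigma'$ by adding a state $w$ and an input $v$:

$$\dot w=y,\qquad y'=w+v .$$

Observability and the row rank property are inherited. The row rank property of $\Sigma$ also shows that $(x,w)$ can be stabilized through $u$ alone. Doing so with $v=-w$ gives $y'=0$. Thus $X'_+=0$ and $\kappa'\ge1$.

We have $H'\mathcal A'^{\,k+1}\xi'=H\mathcal A^k\xi$ for $k\ge0$, and therefore $\mathcal F'_{\kappa+2}=\emptyset$. If $\kappa\ge1$, choose $F\in\mathcal F_\kappa$ with $A_F$ semistable. The feedback $u=Fx$, $v=-w$ lies in $\mathcal F'_{\kappa+1}$ and has the semistable closed-loop matrix $\operatorname{diag}(A_F,0)$. In all cases $\kappa'=\kappa+1$ and $\Sigma'\in\mathscr C$.

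By Lemma 1, $|\xi'|_h^2\asymp|w+v|^2+h^2|\xi|_h^2$. In Problem 2, the first term is removed at every sampling time by $v_j=-w_j$, which does not affect the second. Hence (6) gives $|X_h'|\asymp h^2|X_h|$. ∎

For part 3, let $a,b\ge1$ be arbitrary integers and consider

$$y=w_1+u_1,\qquad\dot w_i=w_{i+1}+u_{i+1}\quad(1\le i<a),\qquad\dot w_a=q,\qquad q^{(b)}=y,$$

with state $(w_1,\dots,w_a,q,\dots,q^{(b-1)})$. This system is observable. It is controllable because the signals $w_1,\dots,w_a$ can be prescribed freely. Cutting all of them off at a scale $\delta\ge1$ gives

$$\|\dot w_i\|^2=O(\delta^{-1})\quad(i<a),\qquad\|q^{(i)}\|^2=O(\delta^{2b-2i-1})\quad(i\le b).$$

Letting $\delta\to\infty$ shows that $X_+=0$. Since $D$ is onto, (B) holds by Proposition 4. Here

$$|\xi|_h^2=|q^{(b)}|^2+\sum_{1\le i<a}h^{2i}|\dot w_i|^2+\sum_{i=0}^bh^{2a+2i}|q^{(i)}|^2 .$$

Take $\delta=h^{-a/b}$. The cut-offs make the integral in (5) $O(\delta^{-1})$. By (11) with $i=b-1$, that integral is always $\gtrsim\delta^{-1}|q^{(b-1)}(0)|^2$. Hence $\nu=a/b$, and Theorem 2 is proved. These examples also show that the hypothesis on zeros in Theorem 1 cannot be omitted.

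### C. The second-order term

We now prove Theorem 3. By Proposition 4, $LL^\dagger=I$ and there is $F\in\mathcal F_1$ with $A_F$ Hurwitz. The trajectories in $\mathcal T(x_0)$ are given by $u=Fx+v$ with $v\in L^2$, and then $z=Lv$. The optimal ones are those with $Lv=0$. For them $Lu=-Kx$, so the infimum in Theorem 3 is

$$\gamma=\inf\{\|K\dot x\|^2:\ v\in L^2,\ Lv=0\}.$$

*Upper bound.* Let $v$ be smooth and compactly supported with $Lv=0$, and let $x(t)$ be the resulting state. Such $v$ suffice to approach $\gamma$. From the same initial state, apply the sampled input

$$u_j=Fx_j+v(jh)-\tfrac h2L^\dagger K\dot x(jh).$$

The error $d_j=x_j-x(jh)$ satisfies $d_{j+1}=(I+\Phi_hA_F)d_j+O(h^2e^{-cjh})$. Hence $d_j=O(he^{-cjh})$, after decreasing $c$. It follows that

$$H\xi_j=-\tfrac h2K\dot x(jh),\qquad H\mathcal A\xi_j=K\dot x(jh)+O(he^{-cjh}).$$

Thus, along the sampled trajectory,

$$z(jh+t)=\big(t-\tfrac h2\big)K\dot x(jh)+O(h^2e^{-cjh}),\qquad0\le t<h .$$

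Therefore $h^{-2}\|z\|^2\to\|K\dot x\|^2/12$, and (4) gives $\limsup h^{-2}x_0^\top E_hx_0\le\gamma/12$.

*Lower bound.* Choose $\xi^h\in\mathcal T_h(x_0)$ with $\|z^h\|^2\le x_0^\top E_hx_0+h^3=O(h^2)$. Put

$$\alpha^h(t)=h^{-1}O_h\xi^h(t),\qquad\beta^h(t)=h^{-1}O_h\xi^h_{\lfloor t/h\rfloor}.$$

Both families are bounded in $L^2$, by (6). Along a sequence realizing the lower limit, we may assume that they converge weakly to $\alpha=(\alpha_k)_{k=0}^n$ and $\beta=(\beta_k)_{k=0}^n$. We have $\alpha^h(t)=e^{\tau\Lambda_h}\beta^h(t)$, where $\tau$ is the fractional part of $t/h$. Since $\beta^h$ is constant on each sampling interval, testing against continuous compactly supported functions gives $\alpha=\big(\int_0^1e^{\tau\Lambda_0}d\tau\big)\beta$. That is,

$$\alpha_k=\sum_{i\ge k}\frac{\beta_i}{(i-k+1)!}.\tag{12}$$

We claim that $\alpha_k=0$ for $k\ge2$. By (10) and the injectivity hypothesis, $W(s)$ is defined and injective on $\ker L=\ker R$ for all but finitely many $s>0$. Fix such an $s$ outside the spectrum of $A$. Both $z^h$ and $K\dot x^h=\alpha_1^h$ are bounded in $L^2$, so the Laplace transforms $\hat z^h(s)$ and $K\hat x^h(s)$ are bounded. Hence so are

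$$L\hat u^h(s)=\hat z^h(s)-K\hat x^h(s),\qquad W(s)\hat u^h(s)=\hat z^h(s)-K(sI-A)^{-1}x_0 .$$

It follows that $\hat\xi^h(s)$ is bounded. For $k\ge2$ we obtain $\hat\alpha_k(s)=\lim h^{k-1}H\mathcal A^k\hat\xi^h(s)=0$, which proves the claim.

By (12), $\beta_k=0$ for $k\ge2$ and $\beta_1=\alpha_1$. Weak lower semicontinuity and (3) yield

$$\liminf h^{-2}\|z^h\|^2=\liminf\int_0^\infty(\beta^h)^\top\Gamma_h\beta^h\,dt\ \ge\int_0^\infty\!\!\int_0^1|\beta_0+\tau\alpha_1|^2d\tau\,dt\ \ge\frac{\|\alpha_1\|^2}{12}.$$

Finally, write $u^h=Fx^h+v^h$ and replace $v^h$ by $v^h-L^\dagger z^h$. This produces an optimal continuous-time trajectory and changes $K\dot x^h$ by $O(h)$ in $L^2$. So $\alpha_1$ lies in the weak closure of the affine set $\{K\dot x:Lv=0\}$, which is also its norm closure. Hence $\|\alpha_1\|^2\ge\gamma$. ∎

## IV. Concluding remarks

For stabilizable and observable problems without imaginary invariant zeros, solvability of the constrained generalized Riccati equation can be read from the sampled optimal cost: it is equivalent to convergence of order at least two. This condition is the first in a hierarchy which, for non-critical triples, confines the order to $[2\kappa,2\kappa+1]$. Two questions remain. One is to find a closed formula for the position of $\nu$ inside this interval, which Proposition 1 reduces to a continuous-time problem with polynomial weights. The other is to determine the coefficient of $h^2$ when the injectivity hypothesis of Theorem 3 fails.
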